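# Scaling Asymmetry Requires Rare Features: A Distribution-Free Law for Low-Noise Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sous and Winer showed that independent sparse features can make the loss of a random feature model decay more slowly with dataset size than with width. We prove a converse for linear regression with a Gaussian target and any input distribution of finite second moment. The classical spectral learning curve is a supremum involving the $L^2$ norm of linear features. We show that replacing this norm by the $L^1$ norm gives the Bayes-optimal loss under the least favourable label noise of a given mean square. The formula is asymptotically exact at fixed noise. It also gives, up to one logarithm, the number of samples needed to bring the loss down to the noise level. The resulting data exponent never exceeds the width exponent. When the width exponent is positive and finite, the two differ exactly when groups of features carrying enough variance are too sparse for their size. With exact labels such groups remain necessary for asymmetry, but we show that they are not sufficient. We also bound the gap sharply under moment conditions, find new exponents for correlated and log-normal features, and give a minimax version for fixed targets.

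## 1 Introduction

The test loss of large models falls as a power of the model size $N$ and of the dataset size $D$ [1]. The two exponents, $\alpha_N$ and $\alpha_D$, decide how a compute budget should be divided, and their fitted values need not agree [2].

Solvable models with Gaussian inputs and exact labels predict $\alpha_N=\alpha_D$, because both exponents are read off the covariance spectrum [3, 4]. Sous and Winer [5] broke this symmetry with inputs whose coordinates switch on independently with power-law probabilities. Most coordinates never appear in training, and for strong enough sparsity $\alpha_D<\alpha_N$.

Their example shows that the spectrum does not determine $\alpha_D$. It leaves open what does, and whether sparsity is one cause of asymmetry among many. We address both questions for linear regression with a Gaussian target, assuming only that the input has a finite second moment. The input may be infinite-dimensional, so kernel feature maps are included.

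We prove the following.

- **A learning curve for every input distribution.** An explicit variational formula gives the Bayes-optimal loss under the least favourable noise of mean square $\sigma^2$, with ratio tending to one at fixed $\sigma>0$. The noise variance may depend on the input (Theorem 3.2).
- **One formula for both resources.** At noise level $\varepsilon$, the width and the dataset size needed to reach loss $\varepsilon$ are given by the same expression, up to constants and one logarithm. Width uses the $L^2$ norm and data uses the $L^1$ norm.
- **A converse to [5].** For $0<\alpha_N<\infty$, the two exponents so defined differ if and only if the data contain rare groups of features in a quantitative sense. With exact labels, such groups are necessary but not sufficient (Corollary 4.2 and Proposition 5.2).
- **New scaling laws.** We find the largest gap compatible with a finite $q$th moment, and the exponents for nested activations and log-normal features. A companion formula gives the minimax rate for bounded targets under the same noise class.

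**Related Work.** Sharp learning curves are known under concentration assumptions on the features [6, 7] and for particular heavy-tailed models [5, 8, 9, 10]. General upper bounds assume bounded leverage, an embedding into $L^\infty$, or a small-ball property [11, 12, 13]. These are sufficient conditions, and they do not identify the rate when they fail. Characterizations for general designs exist when the noise variance is uniformly bounded [14, 15], but they involve the expected inverse of the random design matrix. Our formula involves a single input. Appendix A gives the origins of the proof ideas.

## 2 Statement of Problem

We keep the linear target and random embedding of [5] and remove the assumptions on the data.

### 2.1 Learning under Arbitrary High-Dimensional Data

#### 2.1.1 Data Generation Process

The input $x$ is a random vector in a separable Hilbert space $\mathcal H$, with $0<\mathbb E|x|^2<\infty$. After discarding null directions, choose a basis in which
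$$\Sigma=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots),\qquad\lambda_j>0.$$
Write
$$z_j=x_j/\sqrt{\lambda_j},\qquad W(k)=\sum_{j>k}\lambda_j,\qquad K(\varepsilon)=\min\{k:W(k)\le\varepsilon\}.$$

Labels are $y=w^\top x+\xi$, where the $w_j$ are independent standard Gaussians. Other centered Gaussian priors reduce to this one by a linear change of $x$. The pairs $(x,\xi)$ are i.i.d. across examples and independent of $w$. A noise law has *level* $\sigma^2$ if
$$\mathbb E[\xi\mid x]=0,\qquad \mathbb E\xi^2\le\sigma^2 .$$

The loss of a predictor $\hat y$ is $\mathbb E(\hat y(x)-w^\top x)^2$. Let $\ell(D,\sigma^2)$ be the Bayes-optimal loss from $D$ examples, maximized over noise laws of level $\sigma^2$. With exact labels it is the loss of minimum-norm interpolation at infinite width:
$$\ell(D,0)=\mathbb E\operatorname{dist}\big(x,\operatorname{span}(x^{(1)},\dots,x^{(D)})\big)^2\ \ge\ W(D).\tag{1}$$

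#### 2.1.2 Random Feature Model

A model of width $N$ predicts $\theta^\top ux$, where $u$ has $N$ rows of independent $\mathcal N(0,1/N)$ entries. Let $A(N)$ be the expected loss of the best readout $\theta$ when $w$ is known. Let $\ell(N,D,\sigma^2)$ be defined like $\ell(D,\sigma^2)$, but with the predictor restricted to this form. The readout may depend on $u$ and on the whole training set.

### 2.2 Main Goals

For $0<\varepsilon<\operatorname{tr}\Sigma$ we study three resource requirements.

| Resource | Definition | Exponent |
|---|---|---|
| Width | $N^*(\varepsilon)=\min\{N:A(N)\le\varepsilon\}$ | $\alpha_N$ |
| Data, at the noise floor | $D^*(\varepsilon)=\min\{D:\ell(D,\varepsilon)\le\varepsilon\}$ | $\alpha_D$ |
| Data, with exact labels | $D^0(\varepsilon)=\min\{D:\ell(D,0)\le\varepsilon\}$ | $\alpha_D^0$ |

Here $1/\alpha_N=\limsup_{\varepsilon\to0}\log N^*(\varepsilon)/\log(1/\varepsilon)$, and the other two exponents are defined in the same way.

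The quantity $D^*$ asks for accuracy $\varepsilon$ from labels that are themselves accurate to $\varepsilon$. The quantity $D^0$ lets the learner use labels of unlimited precision. The two have the same order in the model of [5]. Our goal is to determine $D^*$ for every distribution, and to find what the data must look like when either data exponent is below $\alpha_N$. Proofs are in the appendices.

## 3 Scaling Asymptotics for Arbitrary Features

### 3.1 Loss Scaling from Test Features

A finite-rank operator $M$ on $\mathcal H$ selects a vector of features $Mx$. Set
$$\tau(M)=\operatorname{tr}\big[(M\Sigma M^\top)^{1/2}\big]=\|M\Sigma^{1/2}\|_*,\qquad \|Mx\|_p=(\mathbb E|Mx|^p)^{1/p},$$
where $\|\cdot\|_*$ is the nuclear norm. For $p\in\{1,2\}$ and $t\ge0$, define
$$\Phi_p(t)=\sup_{M\ne0}\frac{\tau(M)^2}{\|M\|_F^2+t\,\|Mx\|_p^2}.\tag{2}$$
The associated effective dimension is
$$d_p(\varepsilon)=\min\{d\ge0:\Phi_p(d/\varepsilon)\le\varepsilon\}=\sup_{M\ne0}\frac{\big(\tau(M)^2-\varepsilon\|M\|_F^2\big)_+}{\|Mx\|_p^2}.\tag{3}$$

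To see what these measure, let $M$ select $k$ coordinates of equal variance, with total variance well above $\varepsilon$. Suppose that $Mx$ is nonzero on a fraction $\pi$ of the examples and has constant length there. The ratio in (3) is then about $k$ for $p=2$ and about $k/\pi$ for $p=1$. These are the numbers of parameters and of examples one expects such features to require.

### 3.2 Prior Results: The Spectral Law

The case $p=2$ restates known facts.

**Proposition 3.1 (Width Law).** *For every input distribution,*
$$\Phi_2(t)=\sum_j\frac{\lambda_j}{1+t\lambda_j},\qquad \tfrac12d_2(2\varepsilon)\le N^*(\varepsilon)\le4d_2(\varepsilon/4)+1.$$
*The two resources combine additively, up to a factor of two:*
$$\max\{A(N),\ell(D,\sigma^2)\}\le\ell(N,D,\sigma^2)\le A(N)+\ell(D,\sigma^2).$$

The quantity $\Phi_2(D/\sigma^2)$ is the classical spectral lower bound for Gaussian process regression [16]. The standard approximation to the learning curve solves $\ell=\Phi_2(D/(\sigma^2+\ell))$ [17]. Both depend only on $\Sigma$, so neither detects sparsity.

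### 3.3 The Data Law

**Theorem 3.2 (Learning Curve for Every Distribution).** *For every input distribution, all $\sigma^2>0$, and all integers $D\ge0$ and $n\ge1$,*
$$\ell(D,\sigma^2)\ \ge\ \Phi_1\!\Big(\frac D{\sigma^2}\Big),\qquad \ell(D+n,\sigma^2)\ \le\ \Phi_1\!\Big(\frac n{\sigma^2+\ell(D,\sigma^2)}\Big).\tag{4}$$
*Consequently:*

*(a) At fixed $\sigma^2$, as $D\to\infty$,*
$$\ell(D,\sigma^2)=(1+o(1))\,\Phi_1(D/\sigma^2).$$

*(b) With $I=\lceil\log_2(\operatorname{tr}\Sigma/\varepsilon)\rceil$,*
$$d_1(\varepsilon)\ \le\ D^*(\varepsilon)\ \le\ \sum_{i=0}^{I-1}\big\lceil3d_1(2^i\varepsilon)\big\rceil\ \le\ I\,\big(3d_1(\varepsilon)+1\big).\tag{5}$$

Proposition 3.1 and Theorem 3.2 combine to give
$$\boxed{\ N^*(\varepsilon)\approx d_2(\varepsilon),\qquad D^*(\varepsilon)\approx d_1(\varepsilon).\ }$$
If $d_1$ and $d_2$ are comparable to negative powers of $\varepsilon$, the sum in (5) is geometric and both relations hold up to constant factors. The number of examples per parameter in a balanced allocation is then of order $d_1/d_2\ge1$.

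**Remark 3.3 (The Logarithm).** The factor $I$ cannot be removed in general. Let $x$ be a scalar equal to $\pm p^{-1/2}$ with probability $p\le\frac12$, and zero otherwise. Then $d_1(\varepsilon)=(1-\varepsilon)/p$, while $\ell(D,0)=(1-p)^D$.

## 4 Rare Features and the Asymmetry of Exponents

We now turn the formula into a statement about the data. A *group of $k$ features* is a whitened linear image $z=Gx\in\mathbb R^k$, so that $\mathbb E[zz^\top]=I_k$. Its *weight* and *activity* are
$$v(z)=\frac{k^2}{\|G\|_F^2},\qquad a(z)=\frac{(\mathbb E|z|)^2}{\mathbb E|z|^2}.$$
For $k$ coordinates of variance $\lambda$, the weight is their total variance $k\lambda$.

The activity is the Treves–Rolls sparseness [18] of $|z|$, a soft version of the probability of firing. By Cauchy–Schwarz, $a(z)\le\mathbb P(z\ne0)$. Conversely, for $0<\eta<1$, the event $\{|z|>\eta\,\mathbb E|z|^2/\mathbb E|z|\}$ has probability at most $a(z)/\eta$ and carries at least a fraction $1-\eta$ of $\mathbb E|z|^2$.

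With $\sup\emptyset=0$, define
$$S_1(\varepsilon)=\sup_{v(z)\ge\varepsilon}\frac k{a(z)},\qquad S_0(\varepsilon)=\sup_{v(z)\ge\varepsilon}\frac k{\mathbb P(z\ne0)}.$$

**Theorem 4.1 (One Group Sets the Data Requirement).** *For every input distribution, with $H=1+\log K(\varepsilon/4)$,*
$$\tfrac12S_1(2\varepsilon)\le d_1(\varepsilon)\le2H^2\,S_1\!\Big(\frac{\varepsilon}{4H^2}\Big),\qquad \tfrac12S_0(5\varepsilon)\le D^0(\varepsilon)\le D^*(\varepsilon).$$

Up to logarithms, $D^*$ is therefore the largest ratio of size to activity among groups that matter for the loss.

**Corollary 4.2 (Asymmetry Requires Rare Features).** *Suppose $0<\alpha_N<\infty$. Then $\alpha_D\le\alpha_D^0\le\alpha_N$. Moreover, $\alpha_D<\alpha_N$ if and only if there are $\delta>0$, a sequence $\varepsilon_i\to0$, and groups $z^{[i]}$ of $k_i$ features with*
$$v(z^{[i]})\ge\varepsilon_i,\qquad a(z^{[i]})\le k_i\,\varepsilon_i^{1/\alpha_N+\delta}.\tag{6}$$
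*Such groups are polynomially rare: $a(z^{[i]})\le\varepsilon_i^{\delta-o(1)}$. In particular, they exist whenever $\alpha_D^0<\alpha_N$.*

*Interpretation.* The inputs need not look sparse in any given basis. If the exponents differ, some linear features nevertheless draw almost all of their variance from a polynomially small fraction of the examples. In this sense every low-noise asymmetry in the linear model involves the mechanism of [5].

**Proposition 4.3 (Size of the Gap).** *Suppose $0<\alpha_N<\infty$.*

*(a) If every single feature has activity at least $c>0$, then $d_1\le d_2/c$, and all three exponents are equal.*

*(b) If $\mathbb E|x|^q<\infty$ for some $2<q<\infty$, then*
$$0\le\frac1{\alpha_D}-\frac1{\alpha_N}\le\frac q{q-2}.$$
*For each $\alpha_N$, every gap in $[0,q/(q-2))$ is attained by an instance of the model of [5] with a finite $q$th moment.*

For bounded inputs, letting $q\to\infty$ gives $\alpha_D\ge\alpha_N/(1+\alpha_N)$. The value found in one-hot Zipf models [8, 9] is thus the smallest possible for bounded data.

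## 5 Scaling Laws beyond Independent Bernoulli Activations

Let $\lambda_j=j^{-1-\alpha}$ and $p_j=j^{-\kappa}$, with $\alpha>0$ and $\kappa\ge0$. Then $\alpha_N=\alpha$. In the notation of [5], $\alpha=\alpha_1+\alpha_2+1$ and $\kappa=\alpha_1+1$. Give the $z_j$ independent fair signs, independent of their magnitudes. In each model of the next theorem, coordinate $j$ has activity $p_j$.

**Theorem 5.1 (Correlated and Log-Normal Features).**

*(a) Let $|z_j|=p_j^{-1/2}$ with probability $p_j$ and $z_j=0$ otherwise, with any dependence among the activations. Then*
$$\varepsilon^{-\max(1,\kappa)/\alpha}\ \lesssim\ D^0(\varepsilon)\ \le\ D^*(\varepsilon)\ \lesssim\ \varepsilon^{-(1+\kappa)/\alpha}.$$
*For independent activations, $D^0$ and $D^*$ both have the order of the left side. For nested activations, where $j$ is active when one shared uniform variable is below $p_j$, both have the order of the right side.*

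*(b) Let $|z_j|=\exp(s_jg_j-s_j^2)$, where $s_j^2=\kappa\log j$ and the $g_j$ are independent standard Gaussians. Then the noise-floor exponent is $\alpha_D=\alpha/\rho(\kappa)$, where*
$$\rho(\kappa)=\begin{cases}1,&\kappa\le\frac12,\\ 1+(\sqrt{2\kappa}-1)^2,&\frac12\le\kappa\le2,\\ \kappa,&\kappa\ge2.\end{cases}$$

The independent case of (a) is the law of [5], including its symmetric phase. Nested activations have the same marginals but a smaller data exponent, and they are asymmetric for every $\kappa>0$. Part (b) shows an intermediate phase for features that are never zero and have all moments.

The next result explains why the two-sided theory concerns $D^*$ and not $D^0$.

**Proposition 5.2 (Exact Labels Are Fragile).** *Take independent activations with $\kappa>1$. Add to each $x_j$ an independent $\mathcal N(0,\delta^2p_j\lambda_j)$ variable, and generate labels from the perturbed input. Uniformly in $\delta\in(0,1]$,*
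$$\ell(D,0)\asymp D^{-\alpha},\qquad D^*(\varepsilon)\gtrsim\varepsilon^{-\kappa/\alpha}.$$

At $\delta=0$, Theorem 5.1 gives $\ell(D,0)\asymp D^{-\alpha/\kappa}$. An arbitrarily small perturbation therefore removes the exact-label asymmetry, although the rare groups remain. No formula that is continuous under $L^2$ perturbations of $x$ can give $\ell(D,0)$ within universal constant factors.

## 6 Minimax Scaling for Fixed Targets

Averaging over the target is not essential. Let $\ell^{\max}(D,\sigma^2)$ be the minimax loss over all $|w|\le1$ and all noise laws of level $\sigma^2$. The estimator may use the input distribution, but it does not know the noise law. Define $\Phi^{\max}$ by (2) with $p=1$ and with $\|M\|_*$ in place of $\|M\|_F$.

**Theorem 6.1 (Fixed Targets).** *For every input distribution and all $\sigma^2>0$, $D\ge0$ and $n\ge1$,*
$$\ell^{\max}(D,\sigma^2)\ge\frac1{\pi^2}\Phi^{\max}\!\Big(\frac D{\sigma^2}\Big),\qquad \ell^{\max}(D+n,\sigma^2)\le4\,\Phi^{\max}\!\Big(\frac n{\sigma^2+\ell^{\max}(D,\sigma^2)}\Big).$$
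*At fixed $\sigma^2$, the ratio $\ell^{\max}(D,\sigma^2)/\Phi^{\max}(D/\sigma^2)$ lies between $\pi^{-2}$ and $4+o(1)$.*

This determines the minimax rate, under this noise class, on the unit ball of every separable reproducing kernel Hilbert space whose kernel has finite trace.

## 7 Conclusion

In the linear model at low noise, width and data obey the same variational law with different norms. Width responds to the $L^2$ size of features, and data responds to their $L^1$ size. The squared ratio of these norms is a standard measure of sparsity, so the exponents can separate only through rare features. What matters is the activity of groups: distributions with identical coordinate marginals can have different data exponents.

**Limitations.** The matching lower bounds use noise whose variance depends on the input. For constant-variance noise we obtain only the upper bounds. For exact labels we bound $D^0$ between $S_0$ and $S_1$, up to logarithms, but do not characterize it. At fixed noise the loss decays more slowly than at the noise floor even for dense data, and Corollary 4.2 does not concern that effect. Finally, we study optimal estimators and a linear Gaussian embedding. Double descent, optimization and feature learning are not covered.

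## Appendix A: Additional Related Work

Our upper bound repeatedly estimates the current residual by Monte Carlo. This idea comes from information-based complexity [19, 20], where the sampling density is chosen to suit the problem and the spectral rate is recovered. Here the density is given, and we optimize over a bounded influence function instead.

Bounded influence functions are classical in robust regression. In finite dimension, the least possible sensitivity of a consistent estimator is related to the dimension divided by an $L^1$ norm of the design [21]. Lemma B.1 is a relation of that kind which allows bias and infinite dimension. It also resembles the link between Nash inequalities and $L^1\to L^2$ smoothing.

The lower bounds are van Trees arguments [22] with the noise profile optimized. Lemma B.2 is the standard range-finder calculation [23]. The three phases of Theorem 5.1(b) arise from a truncation familiar from Derrida's random energy model. Interpolation with long-tailed sparse features is also studied in [24].

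## Appendix B: Scaling Asymptotics for Arbitrary Features

The $z_j$ are orthonormal in $L^2$. Hence each $c\in\mathcal H$ defines a function $f_c=\sum_jc_jz_j$ of $L^2$ norm $|c|$. The target is $f_\beta$, where $\beta=\Sigma^{1/2}w\in\mathcal H$ almost surely. Projecting a predictor onto these functions cannot increase its loss. We may therefore take an estimator to be an element $\hat\beta\in\mathcal H$, with loss $\mathbb E|\hat\beta-\beta|^2$.

Write $\langle M,T\rangle=\operatorname{tr}(M^\top T)$. Always $\langle M,\Sigma^{1/2}\rangle\le\tau(M)$, and we call $M$ *aligned* if equality holds. By the polar decomposition of $M\Sigma^{1/2}$, composing $M$ with an isometry of its range makes it aligned. This preserves $\tau(M)$, $|Mx|$ and the singular values of $M$. In the same way, a map into $\mathbb R^k$ may be used as a test operator.

### B.1 Duality

**Lemma B.1.** *For $t>0$,*
$$\Phi_1(t)=\min_\psi\Big\{\big\|\Sigma^{1/2}-\mathbb E[\psi(x)x^\top]\big\|_F^2+\frac{\|\psi\|_\infty^2}t\Big\},\tag{7}$$
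*where $\psi:\mathcal H\to\mathcal H$ is measurable and $\|\psi\|_\infty=\operatorname{ess\,sup}|\psi(x)|$. The same identity holds for $\Phi^{\max}$, with the operator norm in place of $\|\cdot\|_F$.*

*Proof.* For $\varphi\ge0$, let $\mathcal C_\varphi$ be the set of operators $U+\mathbb E[\psi x^\top]$ with $\|U\|_F^2+\|\psi\|_\infty^2/t\le\varphi$. Give $U$ the weak operator topology and $\psi$ the weak $L^2$ topology. The admissible pairs form a bounded convex set. It is closed because both norms are lower semicontinuous, so it is compact. Thus $\mathcal C_\varphi$ is convex and compact in the weak operator topology.

The continuous linear functionals for this topology are $\langle M,\cdot\rangle$ with $M$ of finite rank. Since $\langle M,\mathbb E[\psi x^\top]\rangle=\mathbb E\langle\psi(x),Mx\rangle$,
$$\max_{T\in\mathcal C_\varphi}\langle M,T\rangle=\max_{r^2+m^2/t\le\varphi}\big(r\|M\|_F+m\|Mx\|_1\big)=\sqrt{\varphi\,\big(\|M\|_F^2+t\|Mx\|_1^2\big)}.$$
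By separation, $\Sigma^{1/2}\in\mathcal C_\varphi$ if and only if this is at least $\langle M,\Sigma^{1/2}\rangle$ for every $M$. By alignment, that is equivalent to $\varphi\ge\Phi_1(t)$. If $U$ is measured in the operator norm, the dual norm $\|M\|_*$ replaces $\|M\|_F$. ∎

One choice of $\psi$ will be used twice. Let $z_{\le k}=(z_1,\dots,z_k,0,\dots)$ and $\psi=z_{\le k}\mathbf 1\{|z_{\le k}|^2\le m\}$. The first $k$ rows of $\Sigma^{1/2}-\mathbb E[\psi x^\top]$ are $\mathbb E[z_jx^\top\mathbf 1\{|z_{\le k}|^2>m\}]$, and the others are those of $\Sigma^{1/2}$. Bessel's inequality gives
$$\Phi_1(t)\le W(k)+\mathbb E\big[|x|^2\mathbf 1\{|z_{\le k}|^2>m\}\big]+m/t.\tag{8}$$
Letting $t$, then $m$, then $k$ grow shows that $\Phi_1(t)\to0$. In particular $d_1(\varepsilon)$ is finite.

### B.2 Proof of Theorem 3.2

*Lower bound in (4).* Fix an aligned $M\ne0$. Given $x$, let the noise be centered Gaussian with variance
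$$s(x)=\sigma^2\,|Mx|/\|Mx\|_1 .$$
This noise has level $\sigma^2$. Define
$$Z=Mw-\sum_{i\le D:\ Mx^{(i)}\ne0}\frac{\xi_i}{s(x^{(i)})}\,Mx^{(i)}.$$
Given the inputs, $Z$ and the labels are jointly centered Gaussian. Their covariance $\mathbb E[Zy_i\mid\text{inputs}]$ is $Mx^{(i)}-Mx^{(i)}=0$. So $Z$ has mean zero given the whole training set. Every estimator of finite loss therefore satisfies
$$\mathbb E\langle\beta-\hat\beta,Z\rangle=\mathbb E\langle\Sigma^{1/2}w,Mw\rangle=\tau(M).\tag{9}$$
On the other hand,
$$\mathbb E|Z|^2=\|M\|_F^2+D\,\mathbb E\Big[\frac{|Mx|^2}{s(x)}\mathbf 1\{Mx\ne0\}\Big]=\|M\|_F^2+\frac D{\sigma^2}\|Mx\|_1^2.$$
Apply Cauchy–Schwarz to (9) and take the supremum over $M$.

*Upper bound in (4).* Fix any noise law of level $\sigma^2$. Let $\hat\beta$ be the posterior mean after $D$ examples, and put $e=\beta-\hat\beta$. For bounded $\psi$, use the next $n$ examples to form
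$$\hat\beta'=\hat\beta+\frac1n\sum_{i=D+1}^{D+n}\psi(x^{(i)})\big(y_i-f_{\hat\beta}(x^{(i)})\big).\tag{10}$$
Define the bounded operator $Tc=\mathbb E[\psi(x)f_c(x)]$. It satisfies $T\Sigma^{1/2}=\mathbb E[\psi x^\top]$.

Condition on $w$ and the first $D$ examples. The summands in (10) are then i.i.d., with mean $Te$ and second moment at most $\|\psi\|_\infty^2(|e|^2+\sigma^2)$. Hence
$$\mathbb E|\beta-\hat\beta'|^2\le\mathbb E|e-Te|^2+\frac{\|\psi\|_\infty^2}n\big(\mathbb E|e|^2+\sigma^2\big).\tag{11}$$
The vector $e-Te$ is $\beta-T\beta$ minus its conditional expectation given the first $D$ examples. Therefore
$$\mathbb E|e-Te|^2\le\mathbb E|\beta-T\beta|^2=\big\|\Sigma^{1/2}-\mathbb E[\psi x^\top]\big\|_F^2 .$$
Also $\mathbb E|e|^2\le\ell(D,\sigma^2)$, and the Bayes estimator does at least as well as $\hat\beta'$. Minimizing over $\psi$ with Lemma B.1 proves the bound.

*Part (a).* By (4), $\ell(D,\sigma^2)\le\Phi_1(D/(\sigma^2+\operatorname{tr}\Sigma))\to0$. By (2), $\Phi_1(ct)\le\Phi_1(t)/c$ for $0<c\le1$. With $D_0=\lfloor\sqrt D\rfloor$, the two inequalities in (4) give
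$$1\le\frac{\ell(D,\sigma^2)}{\Phi_1(D/\sigma^2)}\le\frac D{D-D_0}\Big(1+\frac{\ell(D_0,\sigma^2)}{\sigma^2}\Big)\longrightarrow1.$$

*Part (b).* If $\ell(D,\varepsilon)\le\varepsilon$, then $\Phi_1(D/\varepsilon)\le\varepsilon$, so $D\ge d_1(\varepsilon)$.

Conversely, let $\eta=2^i\varepsilon$ with $0\le i<I$, and suppose $\ell(D,\varepsilon)\le2\eta$. With $n=\lceil3d_1(\eta)\rceil$,
$$\ell(D+n,\varepsilon)\le\Phi_1\big(n/(3\eta)\big)\le\eta .$$
Start from $\ell(0,\varepsilon)=\operatorname{tr}\Sigma\le2^I\varepsilon$ and apply this for $i=I-1,\dots,0$. The last inequality in (5) holds because $d_1$ is nonincreasing. ∎

### B.3 Proof of Proposition 3.1

**Lemma B.2.** *Let $V$ be the span of $2k+1$ independent $\mathcal N(0,\operatorname{diag}(\gamma_j))$ vectors, where $k\ge1$, $\gamma_j>0$ and $\sum_j\gamma_j<\infty$. For the basis vectors $e_j$,*
$$\mathbb E\sum_j\lambda_j\operatorname{dist}(e_j,V)^2\le W(k)+\frac1k\Big(\sum_{j\le k}\frac{\lambda_j}{\gamma_j}\Big)\sum_{j>k}\gamma_j .$$

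*Proof.* If $k\ge\dim\mathcal H$, the left side vanishes. Otherwise write the vectors as the columns of $\operatorname{diag}(\sqrt{\gamma_j})\,\Omega$, and let $\Omega_1$ be the first $k$ rows of the standard Gaussian matrix $\Omega$.

For $j\le k$, the combination with coefficients $\Omega_1^+e_j/\sqrt{\gamma_j}$ agrees with $e_j$ in the first $k$ coordinates. Its other coordinates have expected squared norm $\gamma_j^{-1}\,\mathbb E|\Omega_1^+e_j|^2\sum_{i>k}\gamma_i$. The inverse Wishart mean is $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I_k/k$, so $\mathbb E|\Omega_1^+e_j|^2=1/k$. For $j>k$, bound the distance by one. ∎

*Formula for $\Phi_2$.* The denominator of (2) is $\|M(\mathrm{Id}+t\Sigma)^{1/2}\|_F^2$. Cauchy–Schwarz for aligned $M$ gives $\Phi_2(t)\le\sum_j\lambda_j/(1+t\lambda_j)$. Finite truncations of $M=\Sigma^{1/2}(\mathrm{Id}+t\Sigma)^{-1}$ approach equality.

*Width.* The formula gives $\Phi_2(t)\le k/t+W(k)$ for every $k$. It also gives $\Phi_2(t)\ge\frac12(k/t+W(k))$ for $k=\#\{j:\lambda_j>1/t\}$. Use the first bound at $k=K(\varepsilon)$ and $t=k/\varepsilon$, and the second at $t=2d_2(\varepsilon/2)/\varepsilon$. This yields
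$$\tfrac12d_2(2\varepsilon)\le K(\varepsilon)\le2d_2(\varepsilon/2).$$

The width-$N$ predictors are the $f_c$ with $c\in V$, where $V$ is the span of $N$ independent $\mathcal N(0,\Sigma)$ vectors. So $A(N)=\mathbb E\sum_j\lambda_j\operatorname{dist}(e_j,V)^2\ge W(N)$. Lemma B.2 gives $A(2k+1)\le2W(k)$. Hence $K(\varepsilon)\le N^*(\varepsilon)\le2K(\varepsilon/2)+1$.

*Joint law.* The lower bound is immediate. For the upper bound, let $\Pi$ project onto $V$ and let $\hat\beta$ be the posterior mean. Then $|\beta-\Pi\hat\beta|^2\le|\beta-\Pi\beta|^2+|\beta-\hat\beta|^2$. ∎

## Appendix C: Rare Features

### C.1 Proof of Theorem 4.1

*Lower bound on $d_1$.* For a group $z=Gx$ we have $\tau(G)=k$, $\|Gx\|_2^2=k$ and $\|Gx\|_1^2=k\,a(z)$. If $v(z)\ge2\varepsilon$, taking $M=G$ in (3) gives
$$d_1(\varepsilon)\ge\frac k{2a(z)},\qquad d_2(\varepsilon)\ge\frac k2.\tag{12}$$

*Upper bound on $d_1$.* Given $M$, choose a basis of its range in which $M\Sigma M^\top=\operatorname{diag}(r_1^2\ge r_2^2\ge\cdots)$, with $r_i>0$. For $k\le\operatorname{rank}M$, let $G$ have rows $M_i/r_i$ for $i\le k$. Then $z=Gx$ is a group, with $r_k\|G\|_F\le\|M\|_F$ and $r_k|z|\le|Mx|$.

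Put $\eta=\varepsilon/(4H^2)$. If $v(z)<\eta$, then $k^2\le\eta\|G\|_F^2$. Otherwise $k^2\le S_1(\eta)(\mathbb E|z|)^2$. In both cases,
$$(kr_k)^2\le\eta\|M\|_F^2+S_1(\eta)\|Mx\|_1^2=:X.$$
With $K=K(\varepsilon/4)$, summing gives $\sum_{k\le K}r_k\le H\sqrt X$.

Let $P$ project onto the coordinates beyond $K$. The operator $M\Sigma^{1/2}P$ differs from $M\Sigma^{1/2}$ by an operator of rank at most $K$. Therefore
$$\sum_{k>K}r_k\le\|M\Sigma^{1/2}P\|_*\le\|M\|_F\sqrt{W(K)}.$$
It follows that
$$\tau(M)^2\le2H^2X+\tfrac\varepsilon2\|M\|_F^2=\varepsilon\|M\|_F^2+2H^2S_1(\eta)\|Mx\|_1^2,$$
which is the claimed bound by (3).

*Exact labels.* Clearly $D^0\le D^*$. Fix a group $z=Gx$ and condition on the training inputs. Let $Q$ project onto the orthogonal complement of $Gx^{(1)},\dots,Gx^{(D)}$ in $\mathbb R^k$.

The operator $M=QG$ annihilates every training input, and $\tau(M)=\operatorname{rank}Q$. After alignment, (9) holds conditionally with $Z=Mw$. So the conditional loss is at least $(\operatorname{rank}Q)^2/\|G\|_F^2$. Since $\mathbb E\operatorname{rank}Q\ge k-D\,\mathbb P(z\ne0)$, Jensen's inequality gives
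$$\ell(D,0)\ge v(z)\Big(1-\frac{D\,\mathbb P(z\ne0)}k\Big)_+^2 .$$
This exceeds $\varepsilon$ when $v(z)\ge5\varepsilon$ and $D\le k/(2\mathbb P(z\ne0))$. ∎

### C.2 Proof of Corollary 4.2

By (1), $K(\varepsilon)\le D^0(\varepsilon)\le D^*(\varepsilon)$. By Section B.3, $K$, $d_2$ and $N^*$ have the same exponent. This gives the ordering.

Since $\alpha_N>0$, we have $H=O(\log(1/\varepsilon))$. Theorem 4.1 and (5) then imply
$$\frac1{\alpha_D}=\limsup_{\varepsilon\to0}\frac{\log S_1(\varepsilon)}{\log(1/\varepsilon)}.$$
The right side exceeds $1/\alpha_N$ exactly when (6) holds for some $\delta>0$. Finally, (12) gives $k_i\le2d_2(\varepsilon_i/2)\le\varepsilon_i^{-1/\alpha_N-o(1)}$. Substituting this in (6) bounds the activity. ∎

### C.3 Proof of Proposition 4.3

(a) Let $g$ be a standard Gaussian vector on the range of $M$, and let $r_i$ be as in Section C.1. Then
$$\|Mx\|_1=\sqrt{\pi/2}\ \mathbb E_g\mathbb E_x|g^\top Mx|\ \ge\ \sqrt{c\pi/2}\ \mathbb E_g\Big(\sum_ir_i^2g_i^2\Big)^{1/2}\ \ge\ \sqrt c\,\|Mx\|_2 .$$
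The last step is Jensen's inequality for the vector $(r_i|g_i|)_i$. Hence $d_1\le d_2/c$.

(b) Markov's and Hölder's inequalities bound the middle term of (8) by $\|x\|_q^2(k/m)^{1-2/q}$. Take
$$k=K(\varepsilon/4),\qquad m=k\big(4\|x\|_q^2/\varepsilon\big)^{q/(q-2)}.$$
Then $\Phi_1(2m/\varepsilon)\le\varepsilon$, so $d_1(\varepsilon)\le2m$. Together with (5), this proves the inequality.

For sharpness, take independent activations in Theorem 5.1(a) with $\kappa\ge1$. The gap is $(\kappa-1)/\alpha$. Rosenthal's inequality for the independent nonnegative variables $x_j^2$ states that
$$\mathbb E|x|^q\le C_q\Big((\operatorname{tr}\Sigma)^{q/2}+\sum_j\mathbb E|x_j|^q\Big).$$
Here $\mathbb E|x_j|^q=j^{\kappa(q-2)/2-(1+\alpha)q/2}$. This is summable exactly when $(\kappa-1)/\alpha<q/(q-2)$. ∎

## Appendix D: Examples

Here $W(k)\asymp k^{-\alpha}$. The block $z^{[k]}=(z_j)_{k\le j<2k}$ is a group of weight $\asymp k^{-\alpha}$. By Theorem 4.1, for a small constant $c>0$,
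$$d_1(ck^{-\alpha})\ge\frac{k^2}{2(\mathbb E|z^{[k]}|)^2},\qquad D^0(ck^{-\alpha})\ge\frac k{2\,\mathbb P(z^{[k]}\ne0)}.\tag{13}$$
The upper bounds come from the next lemma together with (5).

**Lemma D.1.** *Suppose the law of $x$ is invariant under sign changes of the coordinates, and $W(k)>0$. For $j\le k$, let $h_j$ be an odd function of $z_j$ with $z_jh_j\ge0$ and $\mathbb E[z_jh_j]=1$. Put $L=\sum_{j\le k}h_j^2$ and $B=\max_{j\le k}\mathbb E[Lz_jh_j]$. Then $d_1(2W(k))\le16B$.*

*Proof.* Markov's inequality under the probability density $z_jh_j$ gives $m_j:=\mathbb E[z_jh_j\mathbf 1\{L\le2B\}]\ge\frac12$. Set $\psi_j=h_j\mathbf 1\{L\le2B\}/m_j$ for $j\le k$, and $\psi_j=0$ otherwise. Then $|\psi|^2\le8B$.

By sign invariance, $\mathbb E[\psi_jx_i]=\sqrt{\lambda_j}\,\mathbf 1\{i=j\}$ for $j\le k$. So (7) gives $\Phi_1(t)\le W(k)+8B/t$. Take $t=8B/W(k)$. ∎

### D.1 Proof of Theorem 5.1

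(a) The union bound gives $\mathbb P(z^{[k]}\ne0)\le\min(1,k^{1-\kappa})$. For nested activations this probability is $k^{-\kappa}$. The lower bounds follow from (13).

For the upper bounds take $h_j=z_j$. Always $B\le\sum_{j\le k}p_j^{-1}\le k^{1+\kappa}$. Under independence, $B\le k+\max_{j\le k}\mathbb Ez_j^4=k+k^\kappa$. In each case the sum in (5) is bounded by a geometric series.

(b) Let $\bar F$ be the standard Gaussian tail function. Let $b$ be the median of $\sqrt\kappa$, $\sqrt2$ and $2\sqrt\kappa$, and put $t_j=b\sqrt{\log j}$. Completing the square gives
$$c_j:=\mathbb E\big[|z_j|\mathbf 1\{g_j>t_j\}\big]=e^{-s_j^2/2}\bar F(t_j-s_j)=j^{-[\kappa+(b-\sqrt\kappa)^2]/2+o(1)}.$$
Take $h_j=\operatorname{sign}(z_j)\mathbf 1\{g_j>t_j\}/c_j$ when $s_j>0$, and $h_j=z_j$ when $s_j=0$. By independence,
$$B\le\sum_{j\le k}\mathbb Eh_j^2+\max_{j\le k}\|h_j\|_\infty^2\le k^{\kappa+(b-\sqrt\kappa)^2+(1-b^2/2)_++o(1)}=k^{\rho(\kappa)+o(1)}.$$

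For the matching lower bound, by (13) it suffices to show that $\mathbb E|z^{[k]}|\le k^{1-\rho(\kappa)/2+o(1)}$.

- If $\kappa\le\frac12$, use $\mathbb E|z^{[k]}|\le\sqrt k$.
- If $\kappa\ge2$, use $\mathbb E|z^{[k]}|\le\sum_{k\le j<2k}\mathbb E|z_j|\le k^{1-\kappa/2}$.
- Otherwise $b=\sqrt2$, so $c_j=j^{-\rho(\kappa)/2+o(1)}$. Also $\mathbb E[z_j^2\mathbf 1\{g_j\le t_j\}]=\bar F(2s_j-t_j)\le j^{1-\rho(\kappa)}$. Splitting each coordinate at $g_j=t_j$ gives
$$\mathbb E|z^{[k]}|\le\Big(\sum_{k\le j<2k}j^{1-\rho(\kappa)}\Big)^{1/2}+\sum_{k\le j<2k}c_j\le k^{1-\rho(\kappa)/2+o(1)}.\qquad∎$$

### D.2 Proof of Proposition 5.2

The perturbed covariance is diagonal, with entries in $[\lambda_j,2\lambda_j]$. Each normalized coordinate has $L^1$ norm at most $2\sqrt{p_j}$. So $\mathbb E|z^{[k]}|\le2k^{1-\kappa/2}$, and (13) with (5) gives the bound on $D^*$.

The unperturbed input equals $\pm e_1$ with probability $\prod_{j\ge2}(1-p_j)$, which is positive because $\kappa>1$. For large $D$, at least $4k+2$ examples are of this kind, with $k\asymp D$, except with probability $e^{-\Omega(D)}$.

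Pair these examples, match their signs and subtract. This produces $2k+1$ independent Gaussian vectors in the span of the data, with variances $\gamma_j=2\delta^2p_j\lambda_j$. In Lemma B.2 the factor $\delta^2$ cancels, and
$$\ell(D,0)\lesssim k^{-\alpha}+k^{-1}\,k^{1+\kappa}\,k^{-\alpha-\kappa}+e^{-\Omega(D)}\lesssim D^{-\alpha}.$$
The reverse bound is (1). ∎

## Appendix E: Proof of Theorem 6.1

*Upper bound.* The target $\beta$ lies in the compact convex set $\mathcal E=\{\Sigma^{1/2}w:|w|\le1\}$. Projection onto $\mathcal E$ cannot increase the loss, so we may assume that estimators take values in $\mathcal E$.

Start from a nearly minimax estimator $\hat\beta$ for $D$ examples and apply (10). Inequality (11) holds for each fixed $w$. Since $e\in2\mathcal E$,
$$|e-Te|^2\le4\big\|\Sigma^{1/2}-\mathbb E[\psi x^\top]\big\|_{\mathrm{op}}^2 .$$
The operator-norm form of Lemma B.1 gives the bound.

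*Lower bound.* Let $M$ be aligned, with positive singular values $m_i$ and right singular vectors $v_i$. Use the noise of Section B.2 and the prior
$$w=\sum_i\omega_iv_i,\qquad \omega_i=\sqrt{m_i/\|M\|_*}\ \zeta_i,$$
where the $\zeta_i$ are independent with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Then $|w|\le1$, and the law of $\omega_i$ has Fisher information $\pi^2\|M\|_*/m_i$. Examples with $Mx=0$ have label zero and can be ignored.

Given the inputs, let $V_i$ be minus the $\omega_i$-derivative of the joint log-density of $\omega$ and the remaining labels. The prior density vanishes at its endpoints and $\hat\beta$ is bounded. Integration by parts therefore gives $\mathbb E[(\beta-\hat\beta)V_i]=\Sigma^{1/2}v_i$. Hence $Z=\sum_iV_iMv_i$ satisfies
$$\mathbb E\langle\beta-\hat\beta,Z\rangle=\langle M,\Sigma^{1/2}\rangle=\tau(M).$$
The prior and likelihood parts of $Z$ are centered and independent. The likelihood part is the same noise sum as in Section B.2. Thus
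$$\mathbb E|Z|^2=\sum_im_i^2\,\frac{\pi^2\|M\|_*}{m_i}+\frac D{\sigma^2}\|Mx\|_1^2\le\pi^2\Big(\|M\|_*^2+\frac D{\sigma^2}\|Mx\|_1^2\Big).$$
Apply Cauchy–Schwarz and take the supremum over $M$.

Finally, $\Phi^{\max}\le\Phi_1\to0$, so the argument for Theorem 3.2(a) gives the statement at fixed noise. ∎
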